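# The eigengap needed to recover a preference frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Preference Frame Model (PFM), $K$ eigenvalues of the expected random walk carry the communities, and the other, "spurious", eigenvalues lie at least $\sigma$ below them. We ask how small $\sigma$ can be. Consider two symmetric communities with frame eigenvalue $\lambda$, minimum expected degree $d\gg\log n$, average degree $O(d)$, and edge probabilities at most $p\gg d/n$. We show that the optimal mis-clustering rate is $e^{-(1+o(1))J}$ as $J\to\infty$, where $J=\frac{\lambda}{2(1-\lambda)}\frac{\sigma^2d^2}{p}$. This holds until $J$ reaches $\log(np/d)$, which is a sharp threshold for exact recovery. Modularity maximization attains both the rate and the threshold, for models of any rank. Standard spectral clustering can fail at far larger gaps, of order $1/d$. If the edges are first oriented at random, it recovers almost all labels, for any frame, within a factor $\sqrt{\log(np/d)}$ of the critical scale $\sqrt p/d$.

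## 1 Introduction

Wan and Meilă [21] introduced the PFM, a class of random graphs that prescribes how each node divides its edges among the communities and leaves the rest free. They proved that spectral clustering mislabels a fraction $O(1/(\sigma^2d))$ of the nodes when $d\asymp\log n$.

The eigengap $\sigma$ is what distinguishes their class from the Stochastic Block-Model (SBM), where all spurious eigenvalues are zero. It enters their bound through the Davis–Kahan theorem, so it is not clear how much of it the recovery problem itself requires.

We answer this question, with the exact constant, for the symmetric two-community frame. The critical scale is $\sqrt p/d$. At the density considered in [21] this is $(n\log n)^{-1/2}$, while the earlier bound needs $\sigma\gg(\log n)^{-1/2}$. We also show that the usual spectral algorithm does not reach this scale, and that a small modification of it nearly does.

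## 2 The Preference Frame Model and its eigengap

Let $S$ be a symmetric $n\times n$ matrix with entries in $[0,1]$. We observe the symmetric matrix $A$ whose entries $A_{ij}$, $i\le j$, are independent Bernoulli$(S_{ij})$. Self-loops are allowed. Write
$$d_i=\sum_jS_{ij},\quad D=\operatorname{diag}(d_{1:n}),\quad P=D^{-1}S,\quad L=D^{-1/2}SD^{-1/2}.$$
Let $\operatorname{vol}T=\sum_{i\in T}d_i$ and $d_{tot}=\sum_id_i$. Observed degrees carry a hat. The matrix $P$ is self-adjoint for $\langle f,g\rangle_d=\sum_id_if_ig_i$, whose norm we denote by $\|\cdot\|_d$.

A *frame* is an irreducible, reversible, non-singular $K\times K$ stochastic matrix $R$. The graph is a *PFM* with frame $R$ and clusters $C_{1:K}$ if
$$\sum_{j\in C_m}P_{ij}=R_{lm}\qquad\text{for all } l,m \text{ and all } i\in C_l .$$
In this case $\operatorname{vol}C_l=\rho_ld_{tot}$, where $\rho$ is the stationary distribution of $R$. The eigenvalues $\lambda_{1:K}$ of $R$ are eigenvalues of $P$, with eigenvectors that are constant on clusters [14]. The other $n-K$ eigenvalues are called *spurious*.

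Put $\lambda=\min_{l\le K}|\lambda_l|$. We assume the following throughout.

**Assumption 1.** $S_{ij}\le p\le1$ for all $i,j$.

**Assumption 2.** $d_i\ge d$ for all $i$.

**Assumption 3.** Every spurious eigenvalue has modulus at most $\lambda-\sigma$, where $\sigma>0$.

The frame is fixed, while $S,p,d,\sigma$ may depend on $n$. We set
$$\beta=\sqrt p/d,\qquad \kappa=\beta^2d_{tot}.$$
Then $S_{ij}\le\beta^2d_id_j$, $\ \beta\ge1/n$, and $1\le\kappa\le n^2$ when $d\ge1$. If all degrees equal $d$, then $\kappa=np/d$.

We denote by $\mathrm{err}$ the volume of the mislabeled nodes divided by $d_{tot}$, minimized over permutations of the labels. The fraction of mislabeled nodes is at most $\frac{d_{tot}}{nd}\,\mathrm{err}$.

**Example.** Split the nodes into $k$ equal groups. Give half of the groups the label $x_i=1$, and the others $x_i=-1$. Let
$$S_{ij}=\frac dn\Big(1-\lambda+\sigma(1+x_ix_j)+(\lambda-\sigma)k\,\mathbf 1\{i,j\text{ in the same group}\}\Big).\tag{1}$$
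This is a PFM with frame
$$R_\lambda=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},$$
and it has $k-2$ spurious eigenvalues equal to $\lambda-\sigma$. Every node strongly prefers its own community. Most of this preference is for its own group, however, and says nothing about where the group belongs.

## 3 Algorithms and main results

For two clusters, we estimate the labels by maximizing the modularity [16]
$$Q(y)=\sum_{i,j}A_{ij}y_iy_j-\frac{(\sum_i\hat d_iy_i)^2}{\hat d_{tot}},\qquad y\in\{\pm1\}^n .$$

**Theorem 1 (Optimal rate and sharp threshold).** Fix $\lambda,\varepsilon\in(0,1)$. Let the frame be $R_\lambda$, let $d/\log n\to\infty$, and define
$$J=\frac{\lambda}{2(1-\lambda)}\,\frac{\sigma^2d^2}{p}.$$

**(a)** Suppose $J\to\infty$. With probability $1-o(1)$, every maximizer of $Q$ has $\mathrm{err}\le e^{-(1-\varepsilon)J}$, and has $\mathrm{err}=0$ if $(1-\varepsilon)J\ge\log\kappa$.

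**(b)** Suppose $np/d\to\infty$ and $J\le(1-\varepsilon)\log(np/d)$. For every estimator there are models satisfying Assumptions 1–3, with all degrees $(1+o(1))d$, on which $\mathrm{err}\ge c\,e^{-(1+\varepsilon)J}$ with probability $1-o(1)$. Here $c=c(\lambda,\varepsilon)>0$.

**(c)** Suppose $np/d\ge5$ and $\sigma^2nd=O(1)$. For every estimator there are such models on which $\mathrm{err}\ge1/4$ with probability bounded away from zero.

Thus, for $np/d\ge5$, a vanishing error can be guaranteed exactly when $\sigma\gg\sqrt p/d$. When $d_{tot}=O(nd)$ and $np/d\to\infty$, exact recovery over the class has a sharp threshold at
$$\sigma^*=\frac1d\sqrt{\frac{2(1-\lambda)}{\lambda}\;p\,\log\frac{np}{d}}\;.$$

Example (1) explains the form of $J$. The smallest group that can keep a fraction $\lambda$ of its edges inside has volume about $\lambda d^2/p$. Its outgoing edges supply Chernoff information about $\sigma^2/(2(1-\lambda))$ per unit of volume. Part (a) says that no other use of the model's freedom is worse.

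Maximizing $Q$ is hard in general. The next algorithm runs in polynomial time for fixed $K$, applies to every frame, and has no tuning parameters.

> **Algorithm 1: Oriented Spectral Clustering**
>
> **Input:** $A$ and $K$. **Output:** a clustering.
>
> 1. Orient every edge by an independent fair coin, and keep each loop with probability $1/2$. Call the result $\vec A$, and its diagonal matrix of out-degrees $\vec D$.
> 2. Find the invariant subspace of $\vec P=\vec D^{-1}\vec A$ for its $K$ eigenvalues of largest modulus.
> 3. Take a real basis $\hat V$ of this subspace with $2\hat V^T\vec D\hat V=I$.
> 4. Cluster the rows of $\hat V$ by K-means with weights $\vec D_{ii}$. A factor 2 approximation suffices, and is obtained by trying all $K$-tuples of rows as centers.

**Theorem 2 (Mis-clustering rate of Algorithm 1).** For every frame $R$ there is a constant $C$ with the following property. If $q\ge\log(2\kappa)$ is an integer and $d\ge Cq\log n$, then with probability at least $1-2e^{-q}$ Algorithm 1 is well defined and
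$$\mathrm{err}\le C\left[\frac1d+\frac{q\,p}{\sigma^2d^2}\right].$$

For bounded $\kappa$ and $d\gg\log n$, the error vanishes as soon as $\sigma\gg(nd)^{-1/2}$. By Theorem 1(c), this cannot be improved in general. Step 1 is essential.

**Proposition 3 (Failure without orientation).** Fix $\lambda\in(0,1)$. Let $8\mid n$, $\ \log n\ll d\ll n$, and $\sigma\le c/d$ for a suitable $c=c(\lambda)>0$. There are PFMs with frame $R_\lambda$, rank 4, eigengap $\sigma$ and bounded $\kappa$, on which the spectral clustering algorithm of [21] has $\mathrm{err}\to1/2$ in probability.

At $\sigma=c/d$, on these same graphs, Algorithm 1 is consistent and modularity is exact.

### 3.1 Outline of the proofs

Theorem 1(a) compares the true labels with those obtained by moving a set $T$ to the opposite clusters. A union bound over all $T$ is far too wasteful. We show that a set which is cheap to move is nearly an eigenvector, and we count such sets, up to small changes, with the right leading constant. Parts (b) and (c) use variants of (1).

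For Theorem 2, we compress the resolvent to the eigenvectors of $L$ with large eigenvalues. There may be of order $\kappa$ of these, but the compression fluctuates only by $\beta\sqrt q$. Without orientation, its mean shifts the eigenvalues by unequal amounts of order $1/d$, which gives Proposition 3. With orientation, a rank-one identity shows that this shift is absent.

### 3.2 The cost of moving a set, and counting the cheap sets

Let the frame be $R_\lambda$, with labels $x\in\{\pm1\}^n$, so that $Px=\lambda x$. Let $h_T$ equal $x$ on $T$ and $0$ elsewhere. Define $b_T=\sum_{i\in T}d_ix_i$ and the *cost*
$$\ell(T)=\sum_{i\in T,\,j\notin T}S_{ij}x_ix_j+\frac{b_T^2}{d_{tot}} .$$

**Proposition 4 (Cost of a set).** For every $T$:

1. $\ell(T)\ge\sigma\operatorname{vol}T\,(1-\operatorname{vol}T/d_{tot})$, and $\lambda b_T^2/d_{tot}\le\ell(T)\le2\operatorname{vol}T$.
2. $\|Ph_T-\lambda h_T\|_d^2\le2\ell(T)/\lambda$.
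3. $\sum_{i\in T,j\notin T}S_{ij}\le(1-\lambda)\operatorname{vol}T+\ell(T)$.
4. If $\operatorname{vol}T<\lambda/(2\beta^2)$, then $\ell(T)\ge\frac\lambda2\operatorname{vol}T$.

**Proposition 5 (Packing discrete near-eigenvectors).** For $\lambda,\varepsilon\in(0,1)$ there are $\eta,C>0$ such that the following holds for $0<v\le d_{tot}$. Let $\mathcal F\subset\{0,\pm1\}^n$. Suppose every $h\in\mathcal F$ has $\|h\|_d^2\le v$ and $\|Ph-\lambda h\|_d^2\le\eta v$, and distinct members have $\|h-h'\|_d^2>\varepsilon v$. Then
$$\log|\mathcal F|\le\beta^2v\left(\frac{1+\varepsilon}{\lambda}\log\frac{d_{tot}}v+C\right).\tag{2}$$

**Theorem 6 (Counting the cheap sets).** For $\lambda,\varepsilon\in(0,1)$ there is $C$ such that the following holds. Every family of sets with $\operatorname{vol}T\le v\le d_{tot}$ and $\ell(T)\le u$, where $u>0$, has a subfamily $\mathcal N$ such that

- $\log|\mathcal N|$ is at most the right side of (2), and
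- every member $T$ has $\operatorname{vol}(T\triangle T_0)\le Cu$ for some $T_0\in\mathcal N$.

The bound on $|\mathcal N|$ does not depend on the resolution $u$. Unions of groups in (1) show that the coefficient $1/\lambda$ is best possible.

## 4 Related work

**Tools we borrow.** Counting cuts by generating each with fair probability is the method of Karger and Stein [11]. The sampling step in Proposition 5 is Maurey's [19]. That asymmetry reduces eigenvalue bias is due to Chen, Cheng and Fan [7]. It was applied to small gaps in [8], and random asymmetrization was used for matrix completion in [6]. We also use leave-one-out arguments as in [2], the K-means argument of [12], and concentration inequalities from [4, 18, 20].

### 4.1 Earlier recovery results

Exact recovery thresholds [1, 15], minimax exponents [9, 22] and conditions for the consistency of modularity [5] are known for the SBM or its degree-corrected version. These models have no nonzero spurious eigenvalues, and their errors come from single nodes. In Theorem 1 the errors come from whole groups. Geometry is another source of spurious eigenvectors; see [3] for consistency results in that setting.

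Closest in method to Theorem 1(a) is the work of Kapralov, Trevisan and Wrzos-Kaminska [10]. They recover the coordinate cuts of a subsampled hypercube by counting the cuts near each of them, using Fourier analysis on the cube. Theorem 6 needs no such structure.

Perturbation bounds that improve on Davis–Kahan for low-rank signals include [8, 13, 17]. Liu, Wang and Wang [13] analyze the eigenvector bias caused by unequal noise variances. Proposition 3 shows that a bias of this type survives degree normalization and can destroy the clustering.

### 4.2 A comparison of the recovery conditions

We evaluate the gap conditions on example (1), which has rank $k$ and $p\asymp kd/n$.

**Wan and Meilă [21].** Their theorem covers bounded $k$ and $d\asymp\log n$, and needs $\sigma\gg d^{-1/2}$.

**Liu, Wang and Wang [13].** Their Theorem 1, applied to $A$, needs at least $\sigma\gtrsim k\log n/d$.

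**Cheng, Wei and Chen [8].** Their Theorem 1 concerns an unnormalized matrix with independent entries. Given such a directed sample, it needs at least $\sigma\gtrsim k^2\sqrt{k\log n/(nd)}$.

**Theorems 1 and 2.** Weak recovery is possible for $\sigma\gg\sqrt{k/(nd)}$. Exact recovery, and weak recovery by Algorithm 1, hold for $\sigma\gg\sqrt{k\log k/(nd)}$, under the stated degree conditions.

## 5 Conclusion

The eigengap of a PFM has a statistical meaning: together with the smallest volume a cohesive group can have, it determines the optimal error exponent.

Two questions remain. We have found the sharp constant only for the frame $R_\lambda$. We also do not know whether $\sigma^*$ can be attained in polynomial time, since Theorem 2 gives only weak recovery.

## 6 Combinatorial results

**Proof of Proposition 4.** Write $h=h_T$. Since $\lambda d_i=\sum_jS_{ij}x_ix_j$,
$$\ell(T)=\langle h,(\lambda-P)h\rangle_d+b_T^2/d_{tot}.$$
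Expand $h$ in an orthonormal eigenbasis of $P$ beginning with multiples of $\mathbf 1$ and $x$. The coefficients satisfy $\sum_j c_j^2=\operatorname{vol}T$, $\ c_1^2=b_T^2/d_{tot}$ and $c_2^2=(\operatorname{vol}T)^2/d_{tot}$. Hence
$$\ell(T)=\lambda c_1^2+\sum_{j\ge3}(\lambda-\lambda_j)c_j^2 .$$
All the weights lie in $[\sigma,2]$, which gives part 1. Comparing with $\sum_j(\lambda-\lambda_j)^2c_j^2$ gives part 2.

We also have $\ell(T)\ge\lambda\operatorname{vol}T-\sum_{i,j\in T}S_{ij}$, which is part 3. Part 4 follows because $\sum_{i,j\in T}S_{ij}\le\beta^2(\operatorname{vol}T)^2$. $\square$

**Proof of Proposition 5.** Put $t=\beta^2v$ and $\omega(i,j)=S_{ij}/(d_id_j)$. Then $0\le\omega\le\beta^2$ and $\sum_id_i\omega(i,j)=1$. We choose $\delta\le\varepsilon/8$ small, then $M$ large, then $\eta$ small, all depending only on $\lambda,\varepsilon$.

Let $h\in\mathcal F$ have support $T$. Call $i\in T$ *good* if $\sum_{j\in T}P_{ij}\ge(1-\delta)\lambda$. Any other $i\in T$ has $|(Ph-\lambda h)_i|\ge\delta\lambda$, so these nodes have total volume at most $\eta v/(\delta\lambda)^2\le\varepsilon v/4$.

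We always have $\sum_{j\in T}P_{ij}\le t$. If $t<\lambda/2$, then no node is good, every member has $\|h\|_d^2\le\varepsilon v/4$, and so $|\mathcal F|\le1$. Assume from now on that $t\ge\lambda/2$, and let $m=\lceil Mt\rceil\le Ct$.

*Step 1: a random word identifies $h$.* A *word* consists of $m$ letters, each either blank or a signed node $(X_a,s_a)$. Under the law $\mu_h$ the letters are independent. Each equals $(j,h_j)$ with probability $d_j/v$ for $j\in T$, and is blank otherwise. Blanks contribute zero to all sums below.

The vector $g=\frac vm\sum_as_a\,\omega(\cdot,X_a)$ depends only on the word. It has mean $Ph$, and
$$\mathbb E\|g-Ph\|_d^2\le\frac{v^2}{m}\sum_{j\in T}\frac{d_j}v\sum_id_i\omega(i,j)^2\le\frac{v^2\beta^2}m\le\frac vM .$$
By Markov's inequality and the choice of $M$ and $\eta$, with probability at least $1-\delta$,
$$\|g-\lambda h\|_d\le\tfrac\lambda2\sqrt{\varepsilon v}.\tag{3}$$
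No word satisfies (3) for two different members of $\mathcal F$.

*Step 2: few letters are new.* Call the non-blank letter in position $b$ *new* if $\sum_{a<b}\omega(X_a,X_b)<\delta^2\beta^2$. For a good node $i$ we have $\mathbb E\,\omega(X_a,i)\ge(1-\delta)\lambda/v$. By convexity,
$$e^{-\omega/(\delta\beta^2)}\le1-(1-e^{-1/\delta})\,\omega/\beta^2 .$$
The exponential Markov inequality therefore gives
$$\mathbb P\Big(\sum_{a<b}\omega(X_a,i)<\delta^2\beta^2\Big)\le e^{\delta}\Big(1-\frac{(1-e^{-1/\delta})(1-\delta)\lambda}{t}\Big)^{b-1}.$$
Sum over $b$, and add the letters that are not good. The expected number of new letters is at most
$$\frac{e^\delta\,t}{(1-e^{-1/\delta})(1-\delta)\lambda}+\frac{m\eta}{(\delta\lambda)^2}\le\Big(1+\frac\varepsilon2\Big)\frac t\lambda .$$
So, with probability at least $\varepsilon/4$, there are at most $(1+\varepsilon)t/\lambda$ new letters. Let $\mathcal W_h$ be the set of words in the support of $\mu_h$ that have this property and satisfy (3). These sets are disjoint, and $\mu_h(\mathcal W_h)\ge\varepsilon/8$.

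*Step 3: one law for all $h$.* Define a law $\nu$ on words as follows. Signs are uniform. For letter $b$, choose one of three options with equal probability:

- Write a blank.
- Write node $i$ with probability $d_i/d_{tot}$.
- Pick $a\in[m]$ uniformly. If $a<b$ and letter $a$ is not blank, take one step of $P$ from $X_a$. Otherwise write a blank.

Given the past, a blank has probability at least $1/3$. A signed node $i$ has probability at least $\frac{v}{6d_{tot}}\cdot\frac{d_i}v$. If it is not new, its probability is also at least
$$\frac1{6m}\sum_{a<b}\omega(X_a,i)\,d_i\ge\frac{\delta^2t}{6m}\cdot\frac{d_i}{v}\ge c\,\frac{d_i}v .$$
Hence $\nu(\mathcal W_h)\ge\frac\varepsilon8\,c^m\,(v/d_{tot})^{(1+\varepsilon)t/\lambda}$. These probabilities sum to at most 1 over $h\in\mathcal F$, which proves (2). $\square$

**Proof of Theorem 6.** For two members $T,T'$, the vector $h=h_T-h_{T'}$ lies in $\{0,\pm1\}^n$. It satisfies $\|h\|_d^2=\operatorname{vol}(T\triangle T')$ and, by Proposition 4, $\|Ph-\lambda h\|_d^2\le8u/\lambda$. The same holds with $T'=\emptyset$.

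Put $v_j=\varepsilon^jv$. At stage $j$ the family is divided into cells, each within distance $v_j$ of a center in the metric $\operatorname{vol}(\cdot\triangle\cdot)$. At stage 0 there is one cell, with center $\emptyset$.

While $\eta v_j\ge8u/\lambda$, choose in each cell a maximal collection with pairwise distances greater than $v_{j+1}$, and subdivide the cell around these new centers. Proposition 5, applied to the differences from the old center, bounds their number.

When the process stops, the cells have diameter at most $16u/(\eta\lambda)$. Take one member from each. Then
$$\log|\mathcal N|\le\sum_{j\ge0}\beta^2v_j\Big(\frac{1+\varepsilon}\lambda\log\frac{d_{tot}}{v_j}+C\Big)\le\beta^2v\Big(\frac{1+\varepsilon}{(1-\varepsilon)\lambda}\log\frac{d_{tot}}v+C'\Big).$$
Replacing $\varepsilon$ by $\varepsilon/3$ finishes the proof. $\square$

## 7 The proof of Theorem 1

**Proof of (a).** If $(1-\varepsilon)J>2\log n$, decrease $\sigma$ until equality holds. Since $\kappa\le n^2$, the conclusion is still exact recovery. We may therefore assume $\sigma\to0$. Put $\delta=\varepsilon/20$.

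Up to a global sign, every wrong labeling is $x-2h_T$ with $0<\operatorname{vol}T\le d_{tot}/2$. Call such a $T$ *small* if $\operatorname{vol}T<\lambda/(2\beta^2)$, and *large* if
$$\operatorname{vol}T\ge\tfrac\lambda2\max\{\beta^{-2},\ e^{-(1-\varepsilon)J}d_{tot}\}.$$
A set of neither kind has volume below $e^{-(1-\varepsilon)J}d_{tot}$, and there is no such set if $(1-\varepsilon)J\ge\log\kappa$. So it suffices to show that $Q(x-2h_T)<Q(x)$ for all small and all large $T$.

Since $\sigma/\beta\to\infty$ and $1/\beta\ge d$, Proposition 4 gives $\ell(T)\ge cd$ for both kinds. Define
$$Z_1(T)=\sum_{i\in T,j\notin T}(S_{ij}-A_{ij})x_ix_j,\qquad Z_2(T)=\sum_{i\in T}(\hat d_i-d_i)x_i .$$
We claim that, with probability $1-o(1)$, all small and large $T$ satisfy
$$Z_1(T)\le(1-\delta)\ell(T),\qquad|Z_2(T)|\le C\ell(T).\tag{4}$$

Sort the sets of each kind into classes by the conditions
$$v/(1+\delta)<\operatorname{vol}T\le v,\qquad u\le\ell(T)<(1+\delta)u,$$
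where $u,v$ are powers of $1+\delta$. There are $O(\log^2n)$ nonempty classes. Each has a net $\mathcal N$ of radius $Cu$. For small sets take $\mathcal N=\{\emptyset\}$, by Proposition 4(4). For large sets use Theorem 6 with parameter $\delta$.

*Net points.* Consider a class of large sets. We have $\sigma v/3\le u\le2v$ and
$$\log|\mathcal N|\le\beta^2v\big((1+\delta)(1-\varepsilon)J/\lambda+C\big).\tag{5}$$
Put
$$\psi=\frac{u^2}{2(1-\lambda)v+6u}.$$
If $v\le\delta d_{tot}$, then $u\ge(1-3\delta)\sigma v$. As $\psi$ increases with $u$ and $\sigma\to0$, this gives $\psi\ge(1-7\delta)\beta^2vJ/\lambda$. If $v>\delta d_{tot}$, then $\psi\ge c\beta^2vJ$, while (2) gives $\log|\mathcal N|\le C\beta^2v$. In both cases $\log|\mathcal N|\le(1-\varepsilon/2)\psi$ for large $n$.

For $T_0\in\mathcal N$, the variable $Z_1(T_0)$ is a sum of independent centered terms bounded by 1. By Proposition 4(3), its variance is at most $(1-\lambda)v+2u$. The variable $Z_2(T_0)$ is a sum over pairs of such terms bounded by 2, with variance at most $2v$. Bernstein's inequality gives
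$$\mathbb P\big(Z_1(T_0)>(1-2\delta)u\big)\le e^{-(1-4\delta)\psi},\qquad\mathbb P\big(|Z_2(T_0)|>Cu\big)\le2e^{-\psi}.$$
The union bound over $\mathcal N$ is at most $3e^{-\varepsilon\psi/4}\le C/\psi$.

Now $\psi\ge cJ\,(\beta^2v)\,(u/\sigma v)^2$. The factor $\beta^2v$ ranges over a geometric progression bounded below, and for fixed $v$ so does $u/\sigma v$. The sum over all classes is therefore $O(1/J)$.

*From the net to the class.* By (5), $\log|\mathcal N|\le C\sigma^2v=o(u)$. Each net point has at most $(n+1)^{Cu/d}=e^{o(u)}$ sets within distance $Cu$.

For such a pair $T,T_0$, the differences $Z_j(T)-Z_j(T_0)$ involve only edges that meet $T\triangle T_0$, so they have variance $O(u)$. Each exceeds $\delta u$ in modulus with probability at most $2e^{-cu}$. Since $u\ge cd\gg\log n$, a union bound over all pairs and all classes proves (4).

*Comparison of modularities.* Let $a=\sum_i\hat d_ix_i$, which has mean 0 and variance at most $2d_{tot}$. Direct expansion gives
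$$\frac{Q(x)-Q(x-2h_T)}4=\ell(T)-Z_1+\frac{(b_T+Z_2)^2-a(b_T+Z_2)}{\hat d_{tot}}-\frac{b_T^2}{d_{tot}} .$$
With probability $1-o(1)$ we have $\sum_i|\hat d_i-d_i|=o(d_{tot})$. Together with (4) and $\ell(T)\ge cd$, this shows that $Z_2^2$ and $a^2$ are $o(\ell(T)d_{tot})$, uniformly in $T$. Also $b_T^2\le\ell(T)d_{tot}/\lambda$.

The last two terms of the display thus add up to $o(\ell(T))$. By (4), the right side is at least $(\delta-o(1))\ell(T)>0$. $\square$

**Proof of (b).** Here $\sigma\to0$ and $d/n\to0$. Fix $\eta\in(0,1/4)$ with $(1-\eta)^{-2}<1+\varepsilon$.

*The models.* Take an even $k\sim(1-\eta)np/(\lambda d)$. Split the nodes into $k$ groups of size $m$ or $m+1$, where $m=\lfloor n/k\rfloor\to\infty$. Give each group volume $w=(m+1)d$, shared equally among its nodes. Then $d\le d_i\le(1+o(1))d$ and $w\sim\lambda d^2/((1-\eta)p)$.

Call an even number $k_0\sim\eta k$ of the groups *hidden*, and the other $k_1$ groups *anchors*. Fix balanced labels $x_a$ on the anchors. Let $W_{ab}$ equal $0$, $\ k/k_1$, or $(k/k_1)(1-k_0/k_1)$ according as two, one or none of $a,b$ are hidden. The matrix $W/k$ is stochastic, with nonzero eigenvalues $1$ and $-k_0/k_1$.

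For $i$ in group $a$ and $j$ in group $b$, set
$$S_{ij}=\frac{d_id_j}{d_{tot}}\Big(1-\lambda+\sigma+\sigma W_{ab}x_ax_b+(\lambda-\sigma)k\,\mathbf 1\{a=b\}\Big).\tag{6}$$
For large $n$ we have $0\le S_{ij}\le p$. If the hidden labels are balanced, then $S$ has row sums $d_i$ and $Px=\lambda x$. The spurious eigenvalues are then $\lambda-\sigma$, $\ \lambda-\sigma-\sigma k_0/k_1$ and $0$. So (6) is a PFM with frame $R_\lambda$ that satisfies Assumptions 1–3.

*One hidden group.* For the moment, draw the hidden labels independently and uniformly. The label $x_a$ affects only the edges between group $a$ and the anchors. Their means are $S^0_{ij}(1+\zeta x_ax_b)$, where
$$S^0_{ij}=(1-\lambda+\sigma)\frac{d_id_j}{d_{tot}}\to0,\qquad\zeta=\frac{\sigma k}{(1-\lambda+\sigma)k_1}\to0 .$$
Summing over these edges, $J':=\frac12\zeta^2\sum S^0_{ij}\sim J/(1-\eta)^2$.

Under the law with means $S^0$, the log-likelihood ratio of either label against that law has mean $-(1+o(1))J'$ and variance $O(J')$. By Chebyshev's inequality, with probability at least $1/2$ both exceed $-(1+o(1))J'-C\sqrt{J'}$. The Bayes error for $x_a$ is half the expected minimum of the two ratios. It is therefore at least $\theta:=c\,e^{-(1+\varepsilon)J}$.

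*All hidden groups.* An estimator yields a guess for each group by majority vote. Let $N$ be the number of hidden groups guessed wrongly.

Given $A$, the hidden labels are independent. The guess for $a$ is wrong with probability at least the smaller of the two posterior probabilities of $x_a$. These minima are independent random variables with means at least $\theta$. Hence $\mathbb Ee^{-N}\le e^{-k_0\theta/2}$, and
$$\mathbb P(N\le k_0\theta/4)\le e^{-k_0\theta/4}.$$
The same bound holds for the negated guesses.

Conditioning on balanced hidden labels multiplies these bounds by $O(\sqrt k)$. They still tend to 0, because $k_0\theta\ge ck^{\varepsilon^2}$. Each wrong group contributes mislabeled volume at least $w/2$. So some balanced labeling has $\mathrm{err}\ge k_0\theta/(8k)$ with probability $1-o(1)$. $\square$

**Proof of (c).** Use (6) with $k=4$ and $W_{ab}\equiv1$, for the labelings $(+,+,-,-)$ and $(+,-,+,-)$. Both models satisfy the assumptions, since $S_{ij}\le(4+o(1))d/n$.

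Their Kullback–Leibler divergence is at most $\sum_{i<j}(S_{ij}-S'_{ij})^2/(S'_{ij}(1-S'_{ij}))=O(\sigma^2nd)$. This is bounded, so their total variation distance stays away from 1. Every clustering has $\mathrm{err}\ge1/4$ for at least one of the two. $\square$

## 8 Matrix concentration and the proofs of Theorem 2 and Proposition 3

Constants now depend only on $R$, and $\|\cdot\|$ is the Euclidean or spectral norm. An event is *negligible* if its probability is at most $n^Ce^{-cd}$. We use three published inequalities.

- **[4, Corollary 3.12 and Remark 3.13].** Let $X$ be symmetric $n\times n$, with independent centered entries bounded by $b$, and row sums of variances at most $s^2$. Then $\mathbb P(\|X\|>Cs+t)\le ne^{-ct^2/b^2}$.
- **[20, Theorem 1.6].** Let $\xi_i\in\mathbb C^r$ be independent and centered, with $\|\xi_i\|\le b$ and $\sum\mathbb E\|\xi_i\|^2\le s^2$. Then $\mathbb P(\|\sum\xi_i\|>C(s\sqrt t+bt))\le(r+1)e^{-t}$.
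- **[18, Theorem 4.2].** Let $H$ be a bounded Hermitian function of independent variables, and let $H^e$ be its value after resampling variable $e$. Put $V=\frac12\sum_e\mathbb E'(H-H^e)^2$, where $\mathbb E'$ averages over the resampling. Then $\mathbb E\operatorname{tr}(H-\mathbb EH)^{2q}\le(4q)^q\,\mathbb E\operatorname{tr}V^q$ for integers $q\ge1$.

Let $B=2\vec A$, so that $\mathbb EB=S$. The states of the different pairs $\{i,j\}$ are independent. Define
$$N=D^{-1/2}(B-S)D^{-1/2},\qquad I+\Delta=D^{-1}\operatorname{diag}(B\mathbf 1).$$
Then $M:=D^{1/2}\vec PD^{-1/2}=(I+\Delta)^{-1}(L+N)$.

Write $L=U\Lambda U^T+L_0$, where $U$ holds the $r$ orthonormal eigenvectors whose eigenvalues exceed $\lambda/8$ in modulus. Its first $K$ columns $Y$ belong to the frame. Let $\|X\|_*=\max_i\|X_{i:}\|/\sqrt{d_i}$. From $S_{ij}\le\beta^2d_id_j$ we get $\|L\|_*\le\beta$, and hence
$$\|U\|_*\le C\beta,\qquad\|L_0X\|_*\le\beta\|X\|,\qquad r\le C\kappa .$$

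Fix a small constant $\tau\le\lambda/100$, and let $\Omega_1=\{\|N\|,\|\Delta\|\le2\tau\}$. On $\Omega_1$, for $|z|\ge\lambda/4$, define
$$G(z)=\big(z(I+\Delta)-L_0-N\big)^{-1},\qquad\Phi(z)=U^TG(z)U .$$
We have $\|G\|\le3/|z|$.

Let $\Omega_0$ be the event that $\|N\|\le C/\sqrt d\le\tau$ and that, for each $i$, the $i$-th row and column sums of $B$ lie in $(1\pm\tau)d_i$. Its complement is negligible, by Chernoff bounds and by [4] applied to the Hermitian dilations of the two triangular parts of $N$. Changing one pair in a configuration of $\Omega_0$ gives a configuration of $\Omega_1$.

**Lemma 7 (Row bounds).** Fix $z$ with $|z|=\lambda/4$. Outside a negligible event, $\|GU\|_*\le C\beta$ and $\|G^TU\|_*\le C\beta$.

**Proof.** Work on $\Omega_0$ and put $X=GU$. A superscript $[j]$ means that row and column $j$ of $B$ are replaced by those of $S$. The bounds defining $\Omega_1$ still hold after this change, and
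$$X-X^{[j]}=G^{[j]}\big(N-N^{[j]}-z(\Delta-\Delta^{[j]})\big)X .$$
The bounds on the row and column sums give
$$\|(N-N^{[j]})X\|_F\le\|(NX)_{j:}\|+\|N\|\,\|X_{j:}\|\le4\sqrt{d_j}\,\|X\|_*,$$
$$\|(\Delta-\Delta^{[j]})X\|_F^2\le\Big(d_j+\sum_i\frac{(B_{ij}-S_{ij})^2}{d_i}\Big)\|X\|_*^2\le7d_j\|X\|_*^2 .$$
Hence $\|X-X^{[j]}\|_F\le C\sqrt{d_j}\,\|X\|_*$.

The entries of row $j$ of $N$ are independent of each other and of $X^{[j]}$ (set to zero where undefined). By [20] with $t=\tau^2d$, outside a negligible event we have $\|(NX^{[j]})_{j:}\|\le C\tau\,\nu_j(X^{[j]})$ for all $j$, where
$$\nu_j(Z)=\Big(d\sum_i\frac{S_{ij}\|Z_{i:}\|^2}{d_id_j}\Big)^{1/2}+d\max_i\frac{\|Z_{i:}\|}{\sqrt{d_id_j}}\le2\min\big\{\sqrt{d_j}\,\|Z\|_*,\ \|Z\|_F\big\}.$$
Since $\nu_j$ is a norm,
$$\|(NX)_{j:}\|\le C\tau\,\nu_j(X)+C\tau\|X-X^{[j]}\|_F\le C\tau\sqrt{d_j}\,\|X\|_*,$$
with $C$ independent of $\tau$.

The equation $z(I+\Delta)X=U+L_0X+NX$ now yields $\|X\|_*\le C\beta+C\tau\|X\|_*$. This proves the first bound when $\tau$ is small. The second follows in the same way, with $N^T$ in place of $N$. $\square$

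**Lemma 8 (Fluctuations).** Let $|z|=\lambda/4$ and $H=\mathbf 1_{\Omega_1}\Phi$. Then $(\mathbb E\|H-\mathbb EH\|^{2q})^{1/2q}\le C\beta\sqrt q$.

**Proof.** Work on $\Omega_0$ and on the event of Lemma 7. For a pair $e=\{i,j\}$, let $E_e$ consist of the rows of $D^{-1/2}$ indexed by $e$. Changing this pair adds $E_e^T\Theta_0E_e$ to $G^{-1}$, with $\|\Theta_0\|\le C$. Since $\|E_eGE_e^T\|\le C/d$, the Woodbury formula gives
$$G^e-G=GE_e^T\,\Theta\,E_eG,\qquad\|\Theta\|\le C.\tag{7}$$
By Lemma 7,
$$(H^e-H)^*(H^e-H)\preceq C\beta^2\,(GU)^*E_e^TE_e\,(GU),$$
and there is a corresponding bound for the product in the other order.

Resampling changes the pair with probability at most $w_e=S_{ij}+B_{ij}+B_{ji}$, and $\sum_ew_eE_e^TE_e\preceq5I$. Thus the variance proxy of the Hermitian dilation of $H$ satisfies $\|V\|\le C\beta^2$.

On the remaining negligible event, $\|V\|\le Cn^2$. As $\beta\ge1/n$ and $d\ge Cq\log n$, we obtain $\mathbb E\operatorname{tr}V^q\le4r(C\beta^2)^q$. Now apply [18] and use $r^{1/q}\le C$. $\square$

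**Lemma 9 (Absence of bias).** There is a deterministic analytic $r\times r$ matrix $F(z)$, with $F(\bar z)=\overline{F(z)}$ and $\|F-I\|\le C/d$, such that
$$\Psi(z)=(z-\Lambda)\Phi-F\,(I-\Lambda\Phi)$$
satisfies $\mathbf 1_{\Omega_1}\sup_{|z|\ge\lambda/2}\|\Psi(z)\|\le C\beta\sqrt q$ with probability at least $1-e^{-q}$.

**Proof.** Let $\Gamma=D^{-1/2}GD^{-1/2}$. Then $|z\Gamma_{ij}|\le3/d$ and
$$\Gamma^{-1}=z\operatorname{diag}(B\mathbf 1)-B+D^{1/2}U\Lambda U^TD^{1/2}.$$
Define
$$\phi_i=(1-2z\Gamma_{ii})^{-1},\qquad F_0=U^T\operatorname{diag}(\phi)U,\qquad F=\mathbb E[F_0\mid\Omega_1].$$
Random quantities built from $G$ are set to zero off $\Omega_1$.

Fix $|z|=\lambda/4$ and unit vectors $u,w\in\mathbb C^r$. Put $g=D^{-1/2}Uu$, $\ f=\Gamma D^{1/2}Uw$ and $\chi_{ij}=f_j-zf_i$. Then $\|g\|_d=1$ and $\|f\|_d\le C$. On $\Omega_1$,
$$\sum_jB_{ij}\chi_{ij}=[D^{1/2}U(\Lambda\Phi-I)w]_i,\qquad\sum_jS_{ij}\chi_{ij}=[D^{1/2}(L-z)GUw]_i .$$
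Let a superscript $+$ mean that the pair $\{i,j\}$ is set to the state $i\to j$. Since $\mathbb E[B_{ij}\phi_i\chi_{ij}]=S_{ij}\mathbb E(\phi_i\chi_{ij})^+$, we get
$$u^T\,\mathbb E\big[(z-\Lambda)\Phi-F_0(I-\Lambda\Phi)\big]\,w=\sum_{i,j}S_{ij}\,g_i\,\mathbb E\big[(\phi_i\chi_{ij})^+-\chi_{ij}\big].\tag{8}$$

Work on $\Omega_0$. If the pair is empty, adding $i\to j$ subtracts $2e_i(e_j-ze_i)^T$ from $\Gamma^{-1}$. With $s=1-2\Gamma_{ji}+2z\Gamma_{ii}$, the Sherman–Morrison formula gives $\chi_{ij}^+=\chi_{ij}/s$ and $\Gamma^+_{ii}=\Gamma_{ii}/s$. Therefore
$$(\phi_i\chi_{ij})^+=\frac{\chi_{ij}}{1-2\Gamma_{ji}} .$$
The term $2z\Gamma_{ii}$, of order $1/d_i$, has cancelled. If the pair is occupied, (7) shows that $f_i$ and $f_j$ change by at most $C(|f_i|+|f_j|)/d$. So in all cases
$$|(\phi_i\chi_{ij})^+-\chi_{ij}|\le C(|f_i|+|f_j|)\Big(|\Gamma_{ji}|+\frac{B_{ij}+B_{ji}}d\Big).$$

We have $\sum_jS_{ij}|\Gamma_{ji}|^2\le\beta^2\|G\|^2$. By Cauchy–Schwarz, the first term therefore contributes at most $C\beta$ to (8). Using $S_{ij}\le p$, the second contributes at most $C(p/d)\|g\|_d\|f\|_d\le C\beta$. The complement of $\Omega_0$ contributes at most $Cn^2\,\mathbb P(\Omega_0^c)\le\beta$.

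Replacing $F_0$ by $\mathbf 1_{\Omega_1}F$ changes the left side of (8) by at most $C\,\mathbb E\|H-\mathbb EH\|$, because $\mathbf 1_{\Omega_1}(F_0-F)$ is bounded and centered. Lemma 8 now bounds both the mean and the fluctuations of $\mathbf 1_{\Omega_1}\Psi(z)$. Its norm in $L^{2q}$ is thus at most $C\beta\sqrt q$.

Finally, $\Psi$ is bounded and analytic on $|z|\ge\lambda/4$. By the Poisson formula, $\sup_{|z|\ge\lambda/2}\|\Psi\|$ is at most 3 times the average of $\|\Psi\|$ over $|z|=\lambda/4$. The inequalities of Minkowski and Markov finish the proof. $\square$

**Proof of Theorem 2.** Work on $\Omega_0$ and on the event of Lemma 9. Together they have probability at least $1-2e^{-q}$. Put $\theta=d^{-1/2}+\beta\sqrt q/\sigma$. We may assume that $\theta$ is below a small constant, since otherwise the bound is trivial.

*The frame directions.* Let $\lambda/2\le|z|\le2$. From
$$zGU=U+G(N-z\Delta)U$$
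we get $\|z\Phi-I\|\le1/10$. So $\tilde U(z)=GU\Phi^{-1}$ is analytic and bounded.

Let $I_K$ be the first $K$ columns of the $r\times r$ identity, and put $\xi=G(N-z\Delta)Y$. The same identity gives $\tilde U(I_K+U^T\xi)=Y+\xi$. Now $\|Y_{i:}\|^2\le Cd_i/d_{tot}$ and $\Delta D^{1/2}\mathbf 1=ND^{1/2}\mathbf 1$, so $\|\Delta Y\|\le C\|N\|$. Hence
$$\|\tilde U(z)I_K-Y\|\le C/\sqrt d.\tag{9}$$

*Eigenvalues.* Let $\Xi=\Psi\Phi^{-1}$, so that $\|\Xi\|\le C\beta\sqrt q\le\sigma/4$. We have
$$(I+\Delta)(z-M)=G^{-1}-U\Lambda U^T,\qquad F(I-\Lambda\Phi)=(z-\Lambda-\Xi)\Phi .$$
Taking determinants, the eigenvalues of $M$ in this annulus are the zeros of $\det(z-\Lambda-\Xi)$, with multiplicity.

Let $\gamma$ be the boundary of the union of the discs of radius $\sigma/2$ around $\lambda_{1:K}$. On $\gamma$, and on the circles $|z|=\lambda-\sigma/2$ and $|z|=2$, we have $\|(z-\Lambda)^{-1}\|\le2/\sigma$. Apply the argument principle to $\det(z-\Lambda-t\Xi)$ for $0\le t\le1$, and recall that $\vec P$ is stochastic. It follows that $M$ has exactly $K$ eigenvalues of modulus above $\lambda-\sigma/2$, and that all of them lie inside $\gamma$.

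*The invariant subspace.* The columns of the real matrix
$$\hat Y=\frac1{2\pi i}\oint_\gamma(z-M)^{-1}(I+\Delta)^{-1}UF^{-1}I_K\,dz=\frac1{2\pi i}\oint_\gamma\tilde U\,(z-\Lambda-\Xi)^{-1}I_K\,dz$$
lie in the corresponding invariant subspace of $M$. The contour has length at most $\pi K\sigma$, so dropping $\Xi$ changes the integral by $O(\beta\sqrt q/\sigma)$. Cauchy's formula and (9) then give $\|\hat Y-Y\|\le C\theta$.

In particular $\hat Y$ spans the subspace. Thus $\hat V=D^{-1/2}\hat YO$ for a matrix $O$ with singular values in $[1/2,2]$.

*K-means.* The rows of $D^{-1/2}YO$ take one value $m_l$ on each cluster $C_l$. For $l\ne l'$,
$$\|m_l-m_{l'}\|^2\ge\frac14\Big(\frac1{\operatorname{vol}C_l}+\frac1{\operatorname{vol}C_{l'}}\Big)\ge\frac1{d_{tot}} .$$
These centers have K-means cost $O(\theta^2)$. If node $i\in C_{l(i)}$ is assigned the center $\hat m_i$, the triangle inequality therefore gives $\sum_id_i\|\hat m_i-m_{l(i)}\|^2\le C\theta^2$.

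So, outside a set of volume $C\theta^2d_{tot}$, we have $\|\hat m_i-m_{l(i)}\|<\frac12d_{tot}^{-1/2}$. The remaining nodes meet all $K$ clusters, and those in different clusters receive different centers. As there are only $K$ centers, they are labeled correctly up to a permutation. Hence $\mathrm{err}\le C\theta^2$. $\square$

**Proof of Proposition 3.** The algorithm of [21] applies optimal K-means to the two leading eigenvectors of $\hat P=\hat D^{-1}A$. The first of these is constant.

*The model.* Let $\alpha=2/(1-\lambda)$, $\ \mu=\lambda-\sigma$ and $g_0^2=1+1/\alpha$. Half of the nodes have $d_i=d$ and $g_i=0$. The others have $d_i=\alpha d$ and $g_i=\pm g_0$, each sign equally often. Let $x$ be balanced on each level set of $g$, and set
$$S_{ij}=\frac{d_id_j}{d_{tot}}(1+\lambda x_ix_j)(1+\mu g_ig_j).$$
Since $\lambda g_0^2\le1$, we have $0\le S_{ij}\le Cd/n$. The vectors $\mathbf 1,x,g,xg$ are orthogonal, with $\|\cdot\|_d^2=d_{tot}$. They are eigenvectors of $P$ with eigenvalues $1,\lambda,\mu,\lambda\mu$. Write $L=U\Lambda U^T$ accordingly.

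*Expansion.* Define $N,\Delta$ as before with $B=A$, and let $E_z=N-z\Delta$. All estimates below hold with probability $1-o(1)$. As above, $\|N\|$ and $\|\Delta U\|$ are $O(d^{-1/2})$, and $\|\Delta\|=o(1)$.

By the theorems of Weyl and Davis–Kahan, the second and third eigenvalues of $\hat P$ tend to $\lambda$. Their eigenvectors are asymptotically orthogonal and approach the span of $x$ and $g$.

Let $(z,\hat v)$ be either eigenpair, with $y=D^{1/2}\hat v$ of unit length, and put $w=U^Ty$. Then $y=(z-E_z)^{-1}U\Lambda w$. The entries of $U^TNU$ and $U^T\Delta U$ are centered with variance $O(1/(nd))$, so $U^TE_zU=o(1/d)$. The terms of order three and higher in the Neumann series total $O(\|E_z\|\,\|E_zU\|^2)=o(1/d)$. Therefore
$$zw=\Lambda w+\lambda^{-1}U^TE_\lambda^2U\,w+o(1/d).\tag{10}$$

The entry of $U^TE_\lambda^2U$ indexed by $f,f'\in\{x,g\}$ is $d_{tot}^{-1}\sum_i\xi_i(f)\xi_i(f')/d_i$, where
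$$\xi_i(f)=\sum_j(A_{ij}-S_{ij})(f_j-\lambda f_i).$$
Flipping one edge changes the sum over $i$ by $O(d^{-1/2})$ in $L^2$. By the Efron–Stein inequality, that sum has variance $O(n)$. Its mean is $\sum_{i,j}P_{ij}(f_j-\lambda f_i)(f'_j-\lambda f'_i)+o(n)$. Using $P(g^2)=\mathbf 1$, this equals, up to $o(n)$,
$$n-\lambda^2n\ \text{ for }(x,x),\qquad n-\lambda^2\sum_ig_i^2\ \text{ for }(g,g),\qquad0\ \text{ for }(x,g).$$

Let $b_x,b_g$ be the first two values divided by $\lambda d_{tot}$. Then (10) gives
$$(z-\lambda-b_x)\,w_x=o(1/d),\qquad(z-\mu-b_g)\,w_g=o(1/d).$$
Since $\sum_ig_i^2\le3n/4$, we have $b_g-b_x\ge2c/d$ with $c=\lambda/(4(1+\alpha))$. If $\sigma\le c/d$, then $\mu+b_g\ge\lambda+b_x+c/d$. So one of the two eigenvectors aligns with $x$ and the other with $g$, and the one aligned with $g$ has the larger eigenvalue.

*The clustering.* After scaling, the second eigenvector converges in mean square to $\pm g/g_0$. This vector takes the values $-1,0,1$ with frequencies $\frac14,\frac12,\frac14$. The optimal pairs of centers for that law are $\{-\frac13,1\}$ and $\{-1,\frac13\}$, so the empirical optimal centers approach one of these pairs.

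The midpoints $\pm\frac13$ avoid the three values. Hence, up to $o(n)$ nodes, each output cluster is a union of level sets of $g$. Since $x$ is balanced on each level set, $\mathrm{err}\to1/2$. $\square$
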